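\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sumv}{sum}

\title{\bf Nearly tight approximation of the minimum\\envy ratio with limited subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy among agents who share indivisible items can be removed with subsidies, provided that enough money is available. When the budget is fixed, and possibly zero, a natural goal is to minimize the {\em envy ratio}: the largest factor by which an agent prefers another agent's share to her own. Lipton, Markakis, Mossel, and Saberi introduced this objective in 2004 and left its approximability open for agents with different additive valuations.

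We show that the answer is essentially $\sqrt{n}$. For $n$ agents with monotone submodular valuations, $m$ items, any budget, and any fixed $\epsilon>0$, we give a randomized polynomial-time algorithm with approximation ratio $\bigO((n+m)^{\epsilon}\sqrt{n})$. A ratio of $n^{1/2-\epsilon}$ is NP-hard to achieve, even with additive valuations, no subsidies, and $m\leq 3n$. We prove two further lower bounds for additive valuations. First, even if an envy-free allocation exists, it is NP-hard to reach envy ratio $2^{(\log n)^{1-\epsilon}}$ using subsidies of $n^{1-\epsilon}$ times the sum of all valuations. Second, under the Exponential Time Hypothesis, the $n^2$ in the exponent of the subsidy minimization scheme of Caragiannis and Ioannidis is optimal up to a constant factor.
\end{abstract}

\section{Introduction}
An allocation of items is {\em envy-free} if every agent likes her own bundle at least as much as any other. When items are indivisible, such an allocation need not exist. One remedy is to pay the agents \citep{HS19,BDN+20}. The amount of money needed varies greatly between instances, so it makes sense to look for algorithms that compete with the best solution of the instance at hand.

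\citet{CI21} took this view and defined the problem SMEF of finding an allocation that can be made envy-free with the least total subsidy $\chi$. Since testing whether $\chi=0$ is NP-hard, they allow an algorithm to spend $\chi+\rho\cdot\sumv v$, where $\sumv v$ is the total value of all agents for all items. For $n$ agents with additive valuations and $m$ items, they obtain any $\rho=\epsilon>0$ in time $\bigO((m/\epsilon)^{n^2+2})$ when $n$ is constant. For general $n$, they observe that $\rho=n-1$ is easy, prove that a small constant $\rho$ is NP-hard, and ask where the truth lies.

Often, however, the budget cannot be exceeded, and it is fairness that has to be approximated. We therefore ask how close to envy-freeness an efficient algorithm can get with the money that is available. We measure closeness by the {\em envy ratio}, and call the resulting problem MER (for Minimum Envy Ratio). With a budget of zero, MER is one of the original optimization problems of discrete fair division. It was posed by \citet{LMMS04}, who gave an approximation scheme for identical additive valuations and left the case of different additive valuations open. To our knowledge, no approximation ratio sublinear in both $n$ and $m$, and no polynomial hardness factor, has been published for this case.

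Our main result determines the approximability of MER up to an arbitrarily small power of the instance size. For every fixed $\epsilon>0$, a randomized polynomial-time algorithm achieves ratio $\bigO((n+m)^\epsilon\sqrt{n})$, for any budget and even for monotone submodular valuations (Theorem~\ref{thm:alg}). Ratio $n^{1/2-\epsilon}$ is NP-hard already in the setting of Lipton et al., with additive valuations, no money, and $m\leq 3n$ (Theorem~\ref{thm:sqrt}). The algorithm starts from an approximately max-min fair allocation, which may have enormous envy. It then uses item prices to decide who must give up items and how these agents are compensated.

We also prove two lower bounds, for additive valuations, that apply to both MER and SMEF. The first says that relaxing fairness and the budget together does not make envy-freeness tractable. On instances that have an envy-free allocation without subsidies, it is NP-hard to reach envy ratio $2^{(\log n)^{1-\epsilon}}$ while spending $n^{1-\epsilon}\sumv v$ (Theorem~\ref{thm:promise}). In particular, the guarantee $\rho=n-1$ for SMEF is optimal up to a factor of $n^\epsilon$. The second concerns a constant number of agents. Under the Exponential Time Hypothesis (ETH), approximation schemes for either problem need time $(m/\epsilon)^{\Omega(n^2)}$ (Theorem~\ref{thm:eth}).

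\subsection{Related work}
\citet{NR14} showed that multiplicative envy minimization is APX-hard and admits a fully polynomial-time approximation scheme for a fixed number of agents. Much of the work on subsidies concerns worst-case bounds. For additive values of magnitude at most one per item, one unit per agent suffices \citep{BDN+20,LMS26}. The complexity of minimizing subsidies in house allocation is studied by \citet{DLWZ26}.

Our algorithm calls a subroutine for max-min fair allocation, also known as the Santa Claus problem \citep{BD05,BS06,CCK09,BMR25}. The distinction between heavy and light agents is borrowed from that literature, as is the gadget in which several agents compete for one fewer large items. Setting large items aside and analyzing repeated greedy picks are also ingredients of the Nash welfare algorithm of \citet{GKK20}. We use the rounding method of \citet{ST93} and the envy-cycle procedure of \citet{LMMS04}.

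With identical valuations, envy-freeness is a bin packing problem with $n$ bins. Under ETH, pseudo-polynomial algorithms for bin packing need exponent $\Omega(n/\log n)$ \citep{JKMS13}, and in fact $\Omega(n)$ \citep{BDW26}. Like these reductions, ours stores constraints in the digits of numbers. The additional factor of $n$ comes from having every bundle evaluated by many agents.

\subsection{Roadmap}
Section~\ref{sec:prelim} contains definitions and tools, and Section~\ref{sec:alg} the algorithm. The two NP-hardness results are proved in Section~\ref{sec:hard}, and the bound for a constant number of agents in Section~\ref{sec:eth}. Section~\ref{sec:open} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
An instance has a set $N$ of $n$ agents and a set $M$ of $m$ items. Agent $i$ has a monotone valuation $v_i:2^M\to\mathbb{Q}_{\geq0}$ with $v_i(\emptyset)=0$. We write $v_i(g)$ for $v_i(\{g\})$ and $v_i(g\mid S)$ for $v_i(S\cup\{g\})-v_i(S)$. The valuation is {\em submodular} if $v_i(g\mid S)\geq v_i(g\mid T)$ whenever $S\subseteq T$, and {\em additive} if $v_i(S)=\sum_{g\in S}v_i(g)$. Submodular valuations are accessed through value queries, whose answers have polynomial bit length. Let $\sumv v=\sum_i v_i(M)$. Logarithms are binary.

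An {\em allocation} $X=(X_1,\dots,X_n)$ is a partition of all of $M$ into possibly empty bundles. In a {\em partial allocation}, the bundles are only required to be disjoint. An {\em outcome} is an allocation together with payments $\pi_1,\dots,\pi_n\geq0$. Its {\em envy ratio} is the least $\alpha\geq1$ such that
\[
v_i(X_j)+\pi_j\leq\alpha\,\bigl(v_i(X_i)+\pi_i\bigr)\qquad\text{for all }i,j\in N,
\]
and is infinite if there is no such $\alpha$. The envy ratio of an allocation is that of the outcome with zero payments. Envy ratio $1$ is envy-freeness, and $\chi$ denotes the least total payment of an envy-free outcome.

In MER we are also given a budget $B\geq0$, and we seek an outcome of minimum envy ratio subject to $\sum_i\pi_i\leq B$. We denote this minimum by $\OPT$. An algorithm has approximation ratio $\Gamma$ if it respects the budget and achieves envy ratio at most $\Gamma\cdot\OPT$.

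The Santa Claus problem asks for an allocation $Y$ that maximizes $\min_i v_i(Y_i)$. The next result is due to \citet{CCK09} for additive valuations and to \citet{BMR25} in general.

\begin{theorem}[\citealp{CCK09,BMR25}]\label{thm:santa}
For every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm that, with high probability, finds an $\bigO((n+m)^\epsilon)$-approximate solution to the Santa Claus problem with monotone submodular valuations.
\end{theorem}

We use three standard tools. The first is the {\em linearization} of a submodular valuation $v$ on a set $S=\{g_1,\dots,g_k\}$. This is the additive function $a$ on $S$ with $a(g_t)=v(g_t\mid\{g_1,\dots,g_{t-1}\})$. It is non-negative and satisfies $a(S)=v(S)$ and $a(T)\leq v(T)$ for all $T\subseteq S$. The other two tools are the following lemmas.

\begin{lemma}[\citealp{ST93,BD05}]\label{lem:round}
Suppose that some of the agents submit a request each. The request of agent $i$ consists of a non-empty set $S_i$, a non-negative additive function $a_i$ on $S_i$, and a share $\sigma_i\geq 0$. If $\sum_{i:g\in S_i}\sigma_i\leq1$ for every item $g$, we can find in polynomial time disjoint sets $T_i\subseteq S_i$ with
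\[
a_i(T_i)\geq\sigma_i\,a_i(S_i)-\max_{g\in S_i}a_i(g).
\]
\end{lemma}

\begin{proof}
For each $i$, pour a fraction $\sigma_i$ of every item of $S_i$, in non-increasing order of $a_i$, into consecutive slots of capacity one. This fractionally matches all full slots to items. Hence, there is a matching that gives each full slot one of the items poured into it. The item matched to a slot is worth at least the fractional contents of the next slot. So agent $i$ loses at most the value of the contents of her first slot.
\end{proof}

\begin{lemma}[after \citealp{LMMS04}]\label{lem:complete}
Let the valuations be submodular and let $Z$ be a partial allocation. Suppose that each agent $i$ values every single item and every bundle $Z_j$ at most $\Gamma\,v_i(Z_i)$. Then an allocation with envy ratio at most $1+\Gamma$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
While an unallocated item remains, rotate bundles along cycles of envy until some agent is unenvied, and add the item to her bundle. Each rotation reduces the number of envious pairs, and no agent's value ever decreases. Let $X$ be the result. A bundle that never grew is worth at most $\Gamma v_i(X_i)$ to agent $i$. Any other bundle was unenvied just before its last item $g$ was added, so it is worth at most $v_i(X_i)+v_i(g)\leq(1+\Gamma)v_i(X_i)$.
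\end{proof}

As a warmup, here is where the square root comes from. One agent values only an item $h$. A second agent values $h$ at $L$ and each of $L$ small items at $1$. Each of $L+1$ further agents has value $1$ for every small item and for a private item of her own. All agents can simultaneously receive the value of their favorite item. However, a finite envy ratio requires that the first agent gets $h$. If the second agent gets $k$ small items, she envies the first by a factor of $L/k$, and some agent without small items envies her by a factor of $k$. So the envy ratio is at least $\sqrt{L}=\Omega(\sqrt n)$.

\section{An approximation algorithm}\label{sec:alg}
We show that the warmup example is the worst possible, up to a logarithmic factor. If every agent can get a fraction $\lambda$ of the value of her favorite item, then envy ratio about $\sqrt n/\lambda$ is achievable.

The idea is to set item prices that add up to about $n$, in such a way that a cheap bundle cannot cause much envy. We then cut each bundle down to a price of about $\sqrt n$. The difficulty is that an agent whose bundle is cut loses value and may become very envious herself. To handle this, we offer her a share of all priced items, proportional to the price of her original bundle. If that share is worth little to her, then she has little to envy. Otherwise, she can use it in place of her original bundle.

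We first remove the money from the problem.

\begin{lemma}\label{lem:coins}
Replace a budget $B>0$ by $2n$ new items, called coins, each of which adds $c=B/(2n)$ to the value of any bundle for any agent. Every allocation of the new instance is an outcome of the original one with total payment $B$ and the same envy ratio. The new instance has an allocation with envy ratio at most $4\,\OPT$.
\end{lemma}

\begin{proof}
The first statement is immediate. Let $(X,\pi)$ be an outcome within the budget with finite envy ratio $\alpha$. Give agent $i$ the bundle $X_i$ and $\lfloor\pi_i/(2c)\rfloor+1$ coins. This uses between $n$ and $2n$ coins; give the rest to distinct agents. The value $\pi'_i$ of the coins of agent $i$ satisfies $\max\{c,\pi_i/2\}\leq\pi'_i\leq\pi_i+2c$. Thus,
\[
v_i(X_j)+\pi'_j\leq\alpha\bigl(v_i(X_i)+\pi_i\bigr)+2c\leq(2\alpha+2)\bigl(v_i(X_i)+\pi'_i\bigr),
\]
and $2\alpha+2\leq4\alpha$.
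\end{proof}

Adding coins preserves submodularity, so we may assume that $B=0$. If an agent values nothing, we add an item that only she values; this does not change $\OPT$, and the item can be deleted at the end. Without money, scaling a valuation does not affect the envy ratio. We therefore normalize so that
\begin{equation}\label{eq:norm}
\max_{g\in M}v_i(g)=1\qquad\text{for every agent }i.
\end{equation}

The main procedure takes a partial allocation $Y$ and a number $\lambda\in(0,1]$ such that $v_i(Y_i)\geq\lambda$ for all $i$. It uses the parameter
\[
K=\lceil\sqrt n\,\rceil\cdot\lceil H_m\rceil,\qquad\text{where }H_m=1+\tfrac12+\dots+\tfrac1m.
\]

\paragraph{Step 1: reserve large items.}
Call agent $i$ {\em heavy} if $Y_i$ contains an item $g$ with $v_i(g)\geq\lambda/6$, and {\em light} otherwise. Reserve one such item for each heavy agent, and let $U$ be the set of all unreserved items. Note that $Y_i\subseteq U$ for every light agent $i$.

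\paragraph{Step 2: set prices.}
Simulate round-robin on $U$, starting from empty bundles. In each round, the agents take turns picking an available item of largest marginal value with respect to their own earlier picks, until $U$ is exhausted. Let $W_i$ be the set picked by agent $i$. An item $g$ picked in round $t$ gets price $p(g)=1/t$. Prices of sets are additive, so
\begin{equation}\label{eq:prices}
p(W_i)\leq H_m\leq K\qquad\text{and}\qquad p(U)\leq nH_m\leq K^2.
\end{equation}
For each light agent $i$, let $w_i=p(Y_i)/K^2$. These numbers add up to at most $1$.

\paragraph{Step 3: collect requests.}
Assign to each agent $i$ the first of the following types that applies.
\begin{itemize}
\item {\em Type 1: $v_i(W_i)\geq6$.} She requests $S_i=W_i$ with share $1/3$. Her function $a_i$ is the linearization of $v_i$ on $W_i$.
\item {\em Type 2: she is heavy.} She submits no request.
\item {\em Type 3: $w_iv_i(U)<12$.} She requests $S_i=Y_i$ with share $1/3$. Her function $a_i$ is the linearization of $v_i$ on $Y_i$.
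\item {\em Type 4: $w_iv_i(U)\geq12$.} Her function $a_i$ is the linearization of $v_i$ on $U$. She requests, with share $w_i/3$, the set
\[
S_i=\Bigl\{g\in U:\ a_i(g)\geq p(g)\cdot\frac{v_i(U)}{2K^2}\Bigr\}.
\]
\end{itemize}
The sets $W_i$ are disjoint, and so are the sets $Y_i$. Hence, each of types 1, 3, and 4 places a total share of at most $1/3$ on any item. Apply Lemma~\ref{lem:round} to obtain disjoint sets $T_i\subseteq S_i$.

\paragraph{Step 4: trim.}
For an agent of type 2, let $Z_i$ consist of her reserved item. For any other agent, let $Z_i=T_i$ if $p(T_i)\leq K$. If $p(T_i)>K$, sort $T_i$ in non-increasing order of $a_i(g)/p(g)$ and let $Z_i$ be the shortest prefix of price at least $K$. In the latter case,
\begin{equation}\label{eq:trim}
a_i(Z_i)\geq\frac{K}{p(T_i)}\,a_i(T_i).
\end{equation}
Finally, turn $Z$ into an allocation using the procedure of Lemma~\ref{lem:complete}.

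\begin{lemma}\label{lem:main}
For submodular valuations satisfying (\ref{eq:norm}), the procedure runs in deterministic polynomial time and returns an allocation with envy ratio at most $145K/\lambda$.
\end{lemma}

\begin{proof}
The bound on the running time is clear. Let $u_i=\max\{1,v_i(W_i)\}$. We first show that prices bound the values of all agents at once.

\begin{claim}\label{claim:price}
For every agent $i$ and every $S\subseteq U$, we have $v_i(S)\leq u_i\,(1+2p(S))$.
\end{claim}

\begin{proof}
Let $g\in U\setminus W_i$ be picked in round $t$. If $t=1$, then $v_i(g\mid W_i)\leq1\leq u_i\,p(g)$. If $t\geq2$, then $g$ was available at each of the first $t-1$ picks of agent $i$. By the greedy rule and submodularity, each of these picks increased her value by at least $v_i(g\mid W_i)$. Hence, $v_i(g\mid W_i)\leq v_i(W_i)/(t-1)\leq2u_i\,p(g)$. The claim follows from $v_i(S)\leq v_i(W_i)+\sum_{g\in S\setminus W_i}v_i(g\mid W_i)$.
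\end{proof}

Define $e_i=\max\{1,\max_j v_i(Z_j)\}$. Every non-empty bundle $Z_j$ is the union of one item and a subset of $U$ of price at most $K$. By Claim~\ref{claim:price}, it is worth at most $1+u_i(1+2K)\leq4Ku_i$ to agent $i$. Also, every $Z_j$ is a single item or a subset of $U$. This gives two bounds:
\begin{align}
e_i&\leq4Ku_i,\label{eq:e1}\\
e_i&\leq\max\{1,v_i(U)\}.\label{eq:e2}
\end{align}
For agents of types 2, 3, and 4 we have $u_i<6$, so (\ref{eq:e1}) gives $e_i\leq24K$. By Lemma~\ref{lem:complete}, it suffices to prove that $e_i/v_i(Z_i)\leq144K/\lambda$ for every agent. Recall that $v_i(Z_i)\geq a_i(Z_i)$ for agents who submit a request.

{\em Type 1.} Here $u_i=v_i(W_i)\geq6$, and Lemma~\ref{lem:round} gives $a_i(T_i)\geq u_i/3-1\geq u_i/6$. By (\ref{eq:prices}), $Z_i=T_i$. So (\ref{eq:e1}) gives $e_i/v_i(Z_i)\leq24K$.

{\em Type 2.} Here $v_i(Z_i)\geq\lambda/6$ and $e_i\leq24K$, so the ratio is at most $144K/\lambda$.

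{\em Type 3.} The agent is light, so $a_i(g)<\lambda/6$ for all $g\in Y_i$. Lemma~\ref{lem:round} gives $a_i(T_i)\geq\lambda/3-\lambda/6=\lambda/6$. If $p(T_i)\leq K$, we conclude as for type 2. Otherwise, (\ref{eq:trim}) and $p(T_i)\leq p(Y_i)=w_iK^2$ give
\[
v_i(Z_i)\geq\frac{\lambda}{6w_iK}.
\]
Since $w_i\leq1$ and $v_i(U)<12/w_i$, bound (\ref{eq:e2}) gives $e_i\leq12/w_i$. The ratio is at most $72K/\lambda$.

{\em Type 4.} By the definition of $S_i$ and (\ref{eq:prices}), $a_i(U\setminus S_i)\leq v_i(U)/2$. Hence, $a_i(S_i)\geq v_i(U)/2$, and Lemma~\ref{lem:round} gives $a_i(T_i)\geq w_iv_i(U)/6-1\geq1$. If $p(T_i)\leq K$, the ratio is at most $24K$. Otherwise, $Z_i$ is a subset of $S_i$ of price at least $K$, so
\[
v_i(Z_i)\geq K\cdot\frac{v_i(U)}{2K^2}=\frac{v_i(U)}{2K}.
\]
As $v_i(U)\geq12$, bound (\ref{eq:e2}) gives $e_i\leq v_i(U)$, and the ratio is at most $2K$.
\end{proof}

It remains to supply $Y$ and $\lambda$. If $\OPT$ is infinite, any allocation will do. Otherwise, let $X$ be an optimal allocation. The favorite item of agent $i$ belongs to some bundle of $X$, so $v_i(X_i)\geq1/\OPT$. Therefore, a $\beta$-approximate Santa Claus solution $Y$ for the normalized valuations satisfies
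\[
\lambda:=\min\{1,\min_i v_i(Y_i)\}\geq\frac{1}{\beta\cdot\OPT}.
\]
Lemma~\ref{lem:main} now yields envy ratio at most $145K\beta\cdot\OPT$. Taking Lemma~\ref{lem:coins} and the added items into account, the approximation ratio is $\bigO(\beta\sqrt n\log(n+m))$. Applying Theorem~\ref{thm:santa} with parameter $\epsilon/2$, we obtain the following.

\begin{theorem}\label{thm:alg}
For every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm for MER with monotone submodular valuations and an arbitrary budget that, with high probability, achieves approximation ratio $\bigO((n+m)^\epsilon\sqrt n)$.
\end{theorem}

This also gives a guarantee for SMEF that has no additive error in the subsidies and does not require knowing $\chi$.

\begin{corollary}\label{cor:smef}
For every fixed $\epsilon>0$ and integer-valued monotone submodular valuations, a randomized polynomial-time algorithm finds, with high probability, an outcome with total payment at most $\chi$ and envy ratio $\bigO((n+m)^\epsilon\sqrt n)$.
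\end{corollary}

\begin{proof}
Let $\Gamma$ be the ratio in Theorem~\ref{thm:alg}. Giving all items to an agent who maximizes $v_i(M)$, and paying this value to everyone else, shows that $\chi\leq n\sumv v$. Run the algorithm with budgets $0,1,2,4,\dots$ up to this bound, and return the first outcome with envy ratio at most $2\Gamma$. If $\chi=0$, the first run succeeds. Otherwise, $\chi\geq1$ by integrality, and we try a budget $B\in(\chi/2,\chi]$. Scaling optimal envy-free payments by $B/\chi$ shows that $\OPT\leq2$ for this budget, so we stop no later than this run.
\end{proof}

\section{Hardness of approximating MER}\label{sec:hard}
We now prove that the exponent $1/2$ cannot be improved, and that MER remains very hard on instances in which envy can be avoided altogether.

\begin{theorem}\label{thm:sqrt}
For every fixed $\epsilon\in(0,1/2)$, approximating MER within $n^{1/2-\epsilon}$ is NP-hard, even with additive valuations, $B=0$, and $m\leq3n$.
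\end{theorem}

\begin{theorem}\label{thm:promise}
For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish between instances with additive valuations in which
\begin{itemize}
\item there is an envy-free allocation, i.e., $\chi=0$, and those in which
\item every outcome with total payment at most $n^{1-\epsilon}\sumv v$ has envy ratio above $2^{(\log n)^{1-\epsilon}}$.
\end{itemize}
\end{theorem}

Both reductions build on the warmup example. A group of {\em selectors} competes for too few valuable {\em tokens}. A selector without a token has to collect many small {\em crumbs}. Her bundle then attracts the envy of many {\em watchers}, who must be compensated from a limited supply. Unused crumbs are scattered among {\em dummies}. From now on, valuations are additive, all values that are not specified are zero, and a {\em private item} of an agent has positive value only for her.

\subsection{The reduction}
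We prove Theorem~\ref{thm:sqrt} by a reduction from 3-SAT. Let $\varphi$ have $s$ clauses, with three literal occurrences each, and $\nu\leq3s$ variables. For an integer $\gamma\geq2$, set $L=\gamma^2$ and $Q=3sL+1$. The instance has
\begin{itemize}
\item a selector and $L$ crumbs for each literal occurrence,
\item two tokens for each clause,
\item $Q$ watchers for each of the $2\nu$ literals,
\item $Q$ {\em prizes} (which are items) for each variable, and
\item $2sL$ dummies.
\end{itemize}
Each watcher and each dummy has a private item of value $1$. A selector has value $L^2$ for each token of her clause and value $1$ for each crumb of her occurrence. A watcher of literal $\ell$ has value $L$ for each prize of the variable of $\ell$, and value $L$ for each crumb of each occurrence of $\ell$. Counting gives $\gamma^2\leq n\leq29s^2\gamma^2$ and $m\leq3n$.

\subsection{Bounds on the envy ratio}
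\begin{claim}\label{claim:no}
If some allocation has envy ratio less than $\gamma^3$, then $\varphi$ is satisfiable.
\end{claim}

\begin{proof}
In each clause, pick a selector who holds neither of its tokens, and call her literal {\em selected}. She values some bundle at $L^2=\gamma^4$ or more, so she holds more than $\gamma$ of her crumbs. Every watcher of her literal values her bundle at more than $\gamma L=\gamma^3$, and must therefore have value more than $1$. So each such watcher holds a crumb or a prize of the corresponding variable.

If both literals of a variable were selected, $2Q$ watchers would hold distinct items among $Q$ prizes and $3sL<Q$ crumbs. This is impossible. Hence, we can make all selected literals true, which satisfies $\varphi$.
\end{proof}

\begin{claim}\label{claim:yes}
If $\varphi$ is satisfiable, some allocation has envy ratio at most $\gamma^2$.
\end{claim}

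\begin{proof}
Fix a satisfying assignment. In each clause, give one selector of a true literal all of her crumbs, and give the other two selectors one token each. Give one prize of the corresponding variable to every watcher of a true literal. The remaining $2sL$ crumbs go to distinct dummies, and private items go to their agents.

A selector has value at least $L$ and values no bundle above $L^2$. A watcher of a true literal has value $L+1$ and values no bundle above $L^2$. A watcher of a false literal has value $1$. Every other bundle contains at most one item that she values, and so is worth at most $L$ to her. Dummies have no envy.
\end{proof}

The two claims give a gap of $\gamma\geq\sqrt n/(6s)$. Take $\gamma=s^{\lceil1/\epsilon\rceil}$. The reduction is then polynomial and $s\leq n^{\epsilon/2}$, so $\gamma>n^{1/2-\epsilon}$ for large $s$. This proves Theorem~\ref{thm:sqrt}.

\subsection{The case $\chi=0$}
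In the instances above, a single prize compensates a watcher, but watchers without a prize are envious even in the best allocation. To prove Theorem~\ref{thm:promise}, we compensate watchers with many small items instead. These have to be arranged so that the compensation of one watcher does not attract the envy of another.

We reduce from the minimum monotone satisfying assignment problem of depth three, also known as Red-Blue Set Cover. An instance has a ground set $E$ and several families of subsets of $E$. We call the members of the families {\em options}, and regard options in different families as distinct. The goal is to choose one option from each family so that their union is as small as possible. Let $s$ be $|E|$ plus the total number of options. \citet{DS04} show that, for every fixed $\delta>0$, it is NP-hard to distinguish, given $k\leq|E|$, between optimum at most $k$ and optimum above $Gk$, where $G=2^{(\log s)^{1-\delta}}$. We may assume that $s$ is large and, by duplicating options, that each family has at least two of them.

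Set $\delta=\epsilon/2$, $\alpha=\lfloor\sqrt G/2\rfloor$, and $L=4\alpha^2$, so that $L\leq G\leq s$. Let $q$ be a prime with $s^2<q\leq2s^2$, identify $E$ with a subset of $\mathbb{Z}_q$, and let $D=s^{\lceil7/\epsilon\rceil}$. The instance is as follows.
\begin{itemize}
\item Each option has a selector and $L$ crumbs. A family of $f$ options has $f-1$ tokens. A selector has value $L$ for each token of her family and value $1$ for each of her crumbs.
\item There is a {\em grid item} $(z,y)$ for each column $z\in\{0,\dots,kL-1\}$ and each $y\in\mathbb{Z}_q$.
\item There is a watcher $(x,b)$ for each $x\in E$ and $b\in\mathbb{Z}_q$. She has value $1$ for a private item, for each crumb of each option that contains $x$, and for each grid item on her {\em line} $\{(z,xz+b):0\leq z<kL\}$.
\item There are $D$ dummies, each with a private item of value $1/D$.
\end{itemize}
Since $kL<q$ and $q$ is prime, two different lines share at most one item. There are at most $s^2<q$ crumbs. The selectors, watchers, and dummies contribute at most $s^3$, $6s^5$, and $1$ to $\sumv v$, respectively. Hence, $\sumv v\leq8s^5$. As $D\leq n\leq2D$, we get
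\begin{equation}\label{eq:budget}
n^{1-\epsilon}\sumv v\leq2D\cdot s^{-7}\cdot8s^5=16D/s^2.
\end{equation}

\begin{claim}
If an outcome with total payment at most $n^{1-\epsilon}\sumv v$ has envy ratio at most $\alpha$, then the optimum of the covering instance is at most $Gk$.
\end{claim}

\begin{proof}
If some payment exceeded $1$, every dummy would need a payment above $1/\alpha-1/D$. The total would exceed $D/s-1$, which contradicts (\ref{eq:budget}) for large $s$. So all payments are at most $1$.

From each family, choose an option whose selector holds no token of that family. She values some bundle at $L$ or more, so she holds at least $L/\alpha-1\geq3\alpha$ of her crumbs. Let $t$ be the size of the union of the chosen options. Each of the $tq$ watchers $(x,b)$ with $x$ in this union values some bundle at $3\alpha$ or more. Her own items are thus worth at least $2$ to her, so she holds a crumb or a grid item. There are fewer than $q+kLq$ such items in total. Hence, $t\leq kL\leq Gk$.
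\end{proof}

\begin{claim}
If the optimum of the covering instance is at most $k$, there is an envy-free allocation.
\end{claim}

\begin{proof}
Choose options whose union is contained in a set $E'\subseteq E$ of size exactly $k$. The selector of each chosen option gets her $L$ crumbs, and every other selector gets one token of her family. Split the columns into $k$ groups of $L$, one for each $x\in E'$. A watcher $(x,b)$ with $x\in E'$ gets the $L$ items of her line that lie in the columns of $x$. The lines of slope $x$ partition each column, so every grid item is allocated exactly once. The remaining crumbs go to distinct dummies, and private items go to their agents.

Every selector has value $L$ and values no bundle above $L$. Dummies have no envy. A watcher $(x,b)$ has value at least $1$, and the bundle of a dummy or of another watcher is worth at most $1$ to her. The bundle of a selector has positive value for her only if it consists of the crumbs of a chosen option containing $x$. In that case it is worth $L$, while $x\in E'$ and her own value is $L+1$.
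\end{proof}

Finally, $\log\alpha=\Omega((\log s)^{1-\epsilon/2})$ and $\log n=\bigO(\log s)$, so $\alpha\geq2^{(\log n)^{1-\epsilon}}$ for large $s$. This proves Theorem~\ref{thm:promise}.

\section{Hardness for a constant number of agents}\label{sec:eth}
The dynamic program of \citet{CI21} records the value of each agent for each bundle, which puts $n^2$ in the exponent of its running time. For proportionality, in contrast, recording $n$ values is enough. We show that the quadratic exponent is inherent in envy-freeness.

\begin{theorem}\label{thm:eth}
Assume ETH. There is a constant $c>0$ such that, for every fixed $n\geq43$, no deterministic algorithm can do either of the following for all $\epsilon\in(0,1)$ and all instances with $n$ additive agents, in time $(m/\epsilon)^{cn^2}$ times a polynomial in the input length:
\begin{itemize}
\item find an envy-free outcome with total payment at most $\chi+\epsilon\sumv v$;
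\item approximate MER with $B=0$ within $1+\epsilon$.
\end{itemize}
\end{theorem}

We start from a CNF formula $\varphi$ with $\nu$ variables, in which every clause has one to three literals on distinct variables and every variable appears in one to three clauses. By the sparsification lemma of \citet{IPZ01} and the usual splitting of variables, ETH implies that, for some $\delta>0$, satisfiability of such formulas cannot be decided in time $\bigO(2^{\delta\nu})$.

\subsection{The reduction}
Let $b=\lfloor(n-1)/3\rfloor\geq14$ and $\kappa=\lceil2\nu/b\rceil$. Split the variables into $b$ {\em classes} of size at most $\kappa$, so that the variables of each clause lie in different classes. This can be done greedily: at most $b/2$ classes are ever full, and a variable shares a clause with at most six others.

Let $d=\lceil9\kappa/b\rceil$. A {\em position} is a pair $(w,t)$ with $1\leq w\leq b$ and $0\leq t<d$. Each clause shares a class with fewer than $9\kappa\leq bd$ other clauses. So we can greedily assign a position to each clause in such a way that clauses with the same position have no class in common. Since $b\geq n/4$,
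\begin{equation}\label{eq:d}
d\leq18\nu/b^2+2\leq288\nu/n^2+2.
\end{equation}

For each class $k$ there are two agents $(k,0)$ and $(k,1)$, called {\em owners}. Let $k(x)$ be the class of variable $x$. We create the following {\em ordinary items}. Each of them covers a non-empty set of positions and has a list of eligible owners.
\begin{itemize}
\item The item of a variable $x$ covers the positions of the clauses that contain $x$. Its eligible owners are $(k(x),0)$ and $(k(x),1)$.
\item The item of a clause covers the position of that clause. Owner $(k(x),1-z)$ is eligible for it whenever setting $x=z$ satisfies the clause.
\item For each position, we add fillers that cover only this position, until exactly $2b$ items cover it. All owners are eligible for fillers.
\end{itemize}
The last step is well defined. Indeed, a clause with $r$ variables accounts for $r+1\leq2r$ items covering its position, and clauses with the same position use disjoint sets of classes.

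An owner values an ordinary item at the number of positions it covers if she is eligible for it, and at $0$ otherwise. There is one {\em anchor} item, which every owner values at $bd$, and one agent who values only the anchor, at $1$. There are also $b$ watchers. Watcher $w$ values an ordinary item at the sum of $2^t$ over the positions $(w,t)$ that it covers, and has a private item of value $2^d-1$. To reach exactly $n$ agents, we add at most two dummies with private items of value $1$.

\subsection{Envy-free allocations and satisfying assignments}
A {\em packing} is an assignment of all ordinary items to eligible owners in which the items of each owner cover each position exactly once.

\begin{claim}
An envy-free allocation exists if and only if a packing exists.
\end{claim}

\begin{proof}
Extend a packing by giving the anchor and the private items to their agents. Every owner has value $bd$, every watcher has value $2^d-1$, and no agent values another bundle above her own.

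Conversely, consider an envy-free allocation. The anchor is held by the agent who values nothing else. Hence, each owner has value at least $bd$ from ordinary items. Together, these items cover $2b\cdot bd$ positions, counted with multiplicity. So all of them go to eligible owners, and the items of each owner cover exactly $bd$ positions, with multiplicity.

It follows that watcher $w$ has value at most $2^d-1$. Her total value for the bundles of the $2b$ owners is $2b(2^d-1)$. As she envies none of them, she values each at exactly $2^d-1$.

Any representation of $2^d-1$ as a sum of powers of two has at least $d$ terms, with equality only for $1+2+\dots+2^{d-1}$. This is because merging equal terms reduces their number and ends in the binary expansion. The bundle of an owner provides $b$ such representations, one for each watcher, with $bd$ terms in total. Thus, it covers each position exactly once.
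\end{proof}

\begin{claim}
A packing exists if and only if $\varphi$ is satisfiable.
\end{claim}

\begin{proof}
Given a packing, set $x=z$ if owner $(k(x),z)$ holds the item of $x$. The item of a clause is held by some owner $(k(x),1-z)$ such that $x=z$ satisfies the clause. The item of $x$ also covers the position of the clause, so it is held by $(k(x),z)$. Hence, the clause is satisfied.

Conversely, take a satisfying assignment. Give the item of each variable $x$ with value $z$ to $(k(x),z)$. For each clause, pick a variable $x$ whose value $z$ satisfies it, and give the item of the clause to $(k(x),1-z)$. Now fix a position and a class. At most one clause with this position has a variable in this class, and it has only one such variable $x$. So, among the items covering this position, the two owners of the class hold at most the item of $x$ and the item of that clause, and no owner holds both. The fillers complete the packing.
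\end{proof}

To finish the proof of Theorem~\ref{thm:eth}, set $\epsilon=1/(2\sumv v)$. All values are integers. Hence, an allocation that is not envy-free cannot be made envy-free with payments of less than $1$, and its envy ratio is at least $1+1/\sumv v$. Either algorithm in the theorem would therefore decide whether $\varphi$ is satisfiable. For fixed $n$, both $m$ and $\sumv v$ are $\bigO(2^d)$, and the input length is polynomial in $\nu$. By (\ref{eq:d}), the running time would be $2^{576c\nu}$ times a polynomial in $\nu$. For $c=\delta/600$, this contradicts ETH.

\section{Concluding remarks}\label{sec:open}
Theorems~\ref{thm:alg} and~\ref{thm:sqrt} place the approximability of MER at $\sqrt n$, up to a factor of $(n+m)^\epsilon$, for both additive and submodular valuations. Apart from a logarithm, the extra factor in the upper bound comes from the Santa Claus subroutine. We do not know whether it can be avoided.

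The instances of Theorem~\ref{thm:sqrt} have a large optimal envy ratio. For instances that admit an envy-free outcome within the budget, our bounds do not match: envy ratio $\bigO((n+m)^\epsilon\sqrt n)$ is achievable, while $2^{(\log n)^{1-\epsilon}}$ is NP-hard. The reduction of Theorem~\ref{thm:promise} turns any polynomial gap for Red-Blue Set Cover into a polynomial gap for this case, and \citet{CMV23} give conditional evidence that Red-Blue Set Cover is polynomially hard to approximate. Finding the right bound here remains open.

Another question concerns subadditive valuations with demand queries, for which \citet{CFH+26} recently obtained an $\bigO(\sqrt n)$-approximation for the Santa Claus problem. Both our prices and our linearizations rely on submodularity, so our analysis does not cover this class.

\end{document}
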